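# A short proof of the optimal rate of convergence for noiseless regression with adaptively chosen design

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $(p,C)$-smooth function $m:\mathbb R^d\to\mathbb R$ is to be recovered from $n$ exact values at adaptively chosen points. Kohler (2014) showed that the $L_1$ error with respect to an unknown probability measure can be made of order $n^{-p/d}$ under a moment condition. He also showed that for the uniform distribution on the unit cube this rate is optimal, even for a function that does not change with $n$. We give a short, self-contained proof of these results. The upper bounds follow from one pointwise inequality for an explicit estimate, and any finite moment of order $\gamma>p$ suffices. The lower bounds follow from one count: if $|m|$ is known, an estimate has at most $2^n$ possible outputs. The count also covers randomized estimates.

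*AMS classification:* Primary 62G08; secondary 41A25.

*Key words and phrases:* adaptive design, individual lower bound, $L_1$ error, minimax rate of convergence, noiseless regression.

## 1 Introduction

An unknown function $m:\mathbb R^d\to\mathbb R$ may be evaluated $n$ times without error. An *estimate* consists of rules which select the points

$$z_1,\quad z_2=z_2(y_1),\quad\dots,\quad z_n=z_n(y_1,\dots,y_{n-1})\in\mathbb R^d,\qquad\text{where } y_l=m(z_l),$$

and then output a measurable function $m_n(\cdot)=m_n(\cdot\,;y_1,\dots,y_n)$. The rules for different $n$ need not be related. For a *randomized* estimate they depend in addition on a random element $\omega$, whose distribution does not involve $m$, and they are assumed jointly measurable. The loss is

$$\int|m_n(x)-m(x)|\,\mu(dx),$$

where the probability measure $\mu$ is not known to the estimate. Smoothness is understood as follows.

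**Definition 1** *Write $p>0$ as $p=k+\beta$ with $k\in\mathbb N_0$ and $\beta\in(0,1]$. For $C>0$, a $k$ times continuously differentiable function $m:\mathbb R^d\to\mathbb R$ is $(p,C)$-smooth if*

$$|\partial^\alpha m(x)-\partial^\alpha m(z)|\le C\,\|x-z\|^\beta\qquad(x,z\in\mathbb R^d,\ |\alpha|=k).$$

Kohler (2014) established the rate $n^{-p/d}$ for such functions in four theorems. The rate is attained on the unit cube, and on $\mathbb R^d$ if $\mu$ has a moment of order $\gamma>1+3p$. It is a minimax lower bound, and it is an individual lower bound, that is, one for a fixed function. His upper bounds use B-spline quasi-interpolants. On $\mathbb R^d$ these are combined with a decomposition into shells, an allocation of the observations to the shells and a truncation. His two lower bounds have separate proofs by conditioning on random signs. The second adds a reduction to testing and Fatou's lemma, following Antos, Györfi and Kohler (2000).

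Related results are known in information-based complexity. On a cube the minimax rate is classical; see Bakhvalov (1959) and Novak (1988). Weighted approximation on $\mathbb R^d$ was studied by Wasilkowski and Woźniakowski (2001). In one dimension, Kuo, Plaskota and Wasilkowski (2016) and Kritzer et al. (2019) use piecewise polynomials with knots at quantiles of a weight. The standard route to individual lower bounds is Trojan's theorem (Traub, Wasilkowski and Woźniakowski (1988), Chapter 10). It builds the function by successive perturbations, each of which must preserve the earlier observations and must not undo the earlier errors. In optimization, Hinder and Jiang (2026) combine infinitely many hard instances and, for randomized methods, condition on all but one of them.

In this article all four theorems are obtained from two short arguments.

For the upper bounds, $x$ is rounded to a point of a product grid, and a polynomial fitted near that point is evaluated at $x$. The fit uses the same small pattern of nodes everywhere, and its error bound holds at any distance from these nodes. Hence no splines, shells, allocation or truncation are needed, and the moment condition weakens to $\gamma>p$.

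For the lower bounds, we use functions which all have the same absolute value. The possible outputs of an adaptive estimate can then be listed before the function is chosen. So each sample size is dealt with on its own, without conditioning, Fatou's lemma or successive perturbations. The only computation is a bound on a binomial sum.

Two special cases, the upper bound on a cube and the deterministic minimax lower bound, already have classical proofs of a few lines. We do not claim to shorten those. The simplification is that the full result, with unbounded support and a fixed function, now takes little more work than they do.

The ingredients are known. Our one-dimensional grid is a quantile grid as in the papers above, and the interpolation nodes are those of the Lagrange finite element (Nicolaides (1972)). The family of bumps at infinitely many scales is essentially that of Antos, Györfi and Kohler (2000) and Kohler (2014). The binomial bound is the volume argument of Gilbert (1952). Counting possible outputs is a familiar entropy argument when answers are discrete or noisy; see Bshouty and Tamon (1996), Krieg et al. (2026) and Gao and Gao (2026). Here it is applied to exact real observations in order to decouple the scales. None of these works is needed to read the proofs.

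We write $x^{(1)},\dots,x^{(d)}$ for the components of $x\in\mathbb R^d$, $\|x\|$ for its Euclidean norm, and $\|f\|_\infty$ for the supremum of $|f|$. For $\alpha\in\mathbb N_0^d$, the symbols $|\alpha|$, $\alpha!$, $x^\alpha$ and $\partial^\alpha$ have their usual multi-index meaning. For real $t$ we put $\binom tl=t(t-1)\cdots(t-l+1)/l!$. The numbers $p=k+\beta$ and $C$ are arbitrary but fixed.

Section 2 defines the estimate and states the theorems, and Section 3 proves them.

## 2 Main results

We begin with the polynomial fit. Let $S=\{\alpha\in\mathbb N_0^d:|\alpha|\le k\}$ and

$$\ell_\alpha(u)=\binom{k-u^{(1)}-\dots-u^{(d)}}{k-|\alpha|}\prod_{i=1}^d\binom{u^{(i)}}{\alpha^{(i)}}\qquad(\alpha\in S).$$

We have $\ell_\alpha(\alpha)=1$. For $u\in S$, the value $\ell_\alpha(u)$ is nonzero only if $u\ge\alpha$ componentwise and $|u|\le|\alpha|$, that is, only if $u=\alpha$. The $\ell_\alpha$ are therefore a basis of the $|S|$-dimensional space of polynomials of total degree at most $k$. Consequently, for $q\in\mathbb R^d$ and $h>0$, the operator

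$$(L_{q,h}f)(x)=\sum_{\alpha\in S}f(q+h\alpha)\,\ell_\alpha\Big(\frac{x-q}{h}\Big)$$

leaves every such polynomial unchanged.

Next we choose the grid. Fix $\varepsilon>0$, let $n\ge(2k+2)^d$, and put

$$N=\Big\lfloor\frac{n^{1/d}}{2k+2}\Big\rfloor,\qquad T=\Big\{t\in\mathbb R:\ (1+|t|)^{-\varepsilon}\in\Big\{\frac1N,\frac2N,\dots,1\Big\}\Big\}.$$

The set $T$ has $2N-1$ elements and contains $0$. Let $q(x)\in T^d$ be obtained by rounding each component of $x$ towards zero onto $T$. Our estimate is

$$m_n(x)=(L_{q(x),1/N}\,m)(x).\tag{1}$$

It uses at most $(2N)^d(k+1)^d\le n$ values of $m$, at points fixed in advance.

**Theorem 1** *Let $m$ be $(p,C)$-smooth, $\varepsilon>0$ and $n\ge(2k+2)^d$. Then the estimate (1) satisfies*

$$|m_n(x)-m(x)|\le c_1\,C\,(1+\|x\|)^{(1+\varepsilon)p}\,n^{-p/d}\qquad\text{for all }x\in\mathbb R^d,\tag{2}$$

*where $c_1$ depends only on $p$, $d$ and $\varepsilon$. In particular, $c_1C(1+\sqrt d)^{(1+\varepsilon)p}\,n^{-p/d}$ bounds the supremum error on $[0,1]^d$, and the $L_1$ error for every probability measure on this cube.*

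Since (2) holds everywhere, the same estimate serves for measures with unbounded support.

**Theorem 2** *Let $m$ be $(p,C)$-smooth, and let $\mu$ be a probability measure with $\int\|x\|^\gamma\mu(dx)<\infty$ for some $\gamma>p$. If $0<\varepsilon\le\gamma/p-1$ and $n\ge(2k+2)^d$, then the estimate (1) satisfies*

$$\int|m_n(x)-m(x)|\,\mu(dx)\le c_1\,C\int(1+\|x\|)^\gamma\,\mu(dx)\cdot n^{-p/d}.\tag{3}$$

The function $m$ may be unbounded. Under Kohler's condition $\gamma>1+3p$ one can take $\varepsilon=1$, and the estimate then depends only on $k$, $d$ and $n$. Kohler words his upper bounds for spline estimates, and his statement omits the dependence of the constant on $\mu$. Remark 1 below covers those estimates and shows that this dependence cannot be dropped.

We turn to the optimality of the rate.

**Theorem 3** *There is a constant $c_2>0$, depending only on $p$ and $d$, with the following property. For every $n\in\mathbb N$ and every estimate $m_n$, some $(p,C)$-smooth function $m$ satisfies*

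$$\int_{[0,1]^d}|m_n(x)-m(x)|\,dx\ge c_2\,C\,n^{-p/d}.$$

*For a randomized estimate, some nonrandom $(p,C)$-smooth $m$ satisfies this with probability at least $1-2^{-n}$.*

Up to a factor tending to zero arbitrarily slowly, one function serves for infinitely many sample sizes.

**Theorem 4** *For every sequence of estimates $(m_n)_{n\in\mathbb N}$ and every sequence of positive numbers $a_n\to0$, some $(p,C)$-smooth function $m$ satisfies*

$$\limsup_{n\to\infty}\frac{\int_{[0,1]^d}|m_n(x)-m(x)|\,dx}{a_n\,n^{-p/d}}=\infty.$$

*For randomized estimates, some nonrandom $(p,C)$-smooth $m$ satisfies this almost surely.*

## 3 Proofs

### 3.1 Proof of Theorem 1

Fix $x$ and write $q=q(x)$, $h=1/N$ and $r=h+\|x-q\|$. Let $f$ be $m$ minus its Taylor polynomial of degree $k$ at $q$. By Taylor's formula, for every $z$ there is a point $\xi$ on the segment from $q$ to $z$ (namely $\xi=z$ if $k=0$) such that

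$$|f(z)|=\Big|\sum_{|\alpha|=k}\frac{\partial^\alpha m(\xi)-\partial^\alpha m(q)}{\alpha!}\,(z-q)^\alpha\Big|\le d^k\,C\,\|z-q\|^p.\tag{4}$$

Each $\ell_\alpha$ has degree $k$, so $|\ell_\alpha((x-q)/h)|$ is at most a constant times $(r/h)^k$. Since $L_{q,h}$ leaves the Taylor polynomial unchanged, (4) gives

$$|m_n(x)-m(x)|=|(L_{q,h}f)(x)-f(x)|\le c_3\,C\,\big(h^p(r/h)^k+r^p\big)\le2c_3\,C\,r^p.\tag{5}$$

Here $c_3$ depends only on $p$ and $d$, and the last step uses $h\le r$ and $k<p$.

It remains to bound $r$. Let $t=|x^{(i)}|$ and $s=|q^{(i)}|$, so that $|x^{(i)}-q^{(i)}|=t-s$. The number $(1+s)^{-\varepsilon}$ is $(1+t)^{-\varepsilon}$ rounded up to a multiple of $1/N$. This is true also when $t$ lies beyond the last grid point. By the mean value theorem,

$$\frac1N\ge(1+s)^{-\varepsilon}-(1+t)^{-\varepsilon}\ge\frac{\varepsilon\,(t-s)}{(1+t)^{1+\varepsilon}}.$$

Hence $r\le(1+\sqrt d/\varepsilon)(1+\|x\|)^{1+\varepsilon}/N$. Together with (5) and $N\ge n^{1/d}/(4k+4)$, this proves (2). $\square$

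### 3.2 Proof of Theorem 2

Integrate (2) with respect to $\mu$ and use $(1+\varepsilon)p\le\gamma$. $\square$

**Remark 1.** The following comparison with the wording in Kohler (2014) is not needed for Theorems 1–4.

(a) His spline estimates can also be handled pointwise. By construction they are linear and reproduce polynomials of degree $k$. Their value at $x$ is bounded by a constant times the supremum of $|m|$ within distance $O(\delta)$ of $x$, where $\delta$ is the local mesh width. So (4), with $x$ in place of $q$, bounds the error by $O(C\delta^p)$.

On the unit cube, $\delta=O(n^{-1/d})$. On his shells, $\delta^p=O(n^{-p/d}(1+\|x\|)^\gamma)$ for large $n$. Beyond the last shell his estimate is zero and $\|x\|^\gamma\ge n^{p/d}$, so the error is at most $\|m\|_\infty\|x\|^\gamma n^{-p/d}$. Integration yields his bounds. As in his proof, the second one involves $\|m\|_\infty$ and the moment of $\mu$.

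(b) His Theorem 2 does not list $\mu$ among the quantities on which the constant depends, but it has to be included. Take $d=1$, $p=2$, linear splines, $m(x)=x^2/2$ and a fixed $\gamma>7$, and let $\mu$ be uniform on $[j,j+1]$. On this interval his estimate has $K=O(n\,j^{-(\gamma-5)/2})$ linear pieces of equal length. Its error is at least a constant times $K^{-2}$, hence at least a constant times $j^{\gamma-5}n^{-2}$, and $j$ is arbitrary.

### 3.3 Proof of Theorem 3

Both lower bounds are contained in the following lemma.

**Lemma 1** *Let $n_1,n_2,\dots\in\mathbb N$ and estimates $m_{n_1},m_{n_2},\dots$ be given. There is a $(p,C)$-smooth function $m$ such that, for every $j$,*

$$\int_{[0,1]^d}|m_{n_j}(x)-m(x)|\,dx\ge c_4\,C\,2^{-j(p+d)}\,n_j^{-p/d},\tag{6}$$

*where $c_4>0$ depends only on $p$ and $d$. For randomized estimates there is a nonrandom $(p,C)$-smooth $m$ such that, for every $j$, (6) fails with probability at most $2^{-n_j}$.*

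**Proof.** *The functions.* Fix an infinitely differentiable function $g\ge0$, $g\not\equiv0$, with compact support in $(0,1)^d$. After multiplication by a small constant it is $(p,1/2)$-smooth. Put $h_j=2^{-j}n_j^{-1/d}/9$. Since $\lfloor9n_j^{1/d}\rfloor^d\ge8n_j$, the cube $(2^{-j},2^{1-j})^d$ contains $8n_j$ disjoint cubes $A_{j,i}=w_{j,i}+(0,h_j)^d$. The bump

$$g_{j,i}(x)=C\,h_j^p\,g\big((x-w_{j,i})/h_j\big)$$

is $(p,C/2)$-smooth, is supported in $A_{j,i}$, and has integral $v_j=C\,h_j^{p+d}\int g$. For a sequence $\sigma$ of sign patterns $\sigma_j\in\{-1,1\}^{8n_j}$, let

$$m^{(\sigma)}=\sum_{j=1}^\infty\sum_{i=1}^{8n_j}\sigma_{j,i}\,g_{j,i}.$$

The derivatives of order at most $k$ of the $j$-th inner sum are uniformly $O(2^{-j\beta})$, so the series may be differentiated $k$ times term by term. At most two bumps contribute to a difference $\partial^\alpha m^{(\sigma)}(x)-\partial^\alpha m^{(\sigma)}(z)$. Thus $m^{(\sigma)}$ is $(p,C)$-smooth.

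*The possible outputs.* The function $G=|m^{(\sigma)}|$ does not depend on $\sigma$, and an observation at $z$ equals $G(z)$ or $-G(z)$. Fix $j$ and write $n=n_j$. For $b\in\{-1,1\}^n$, let $f_b$ be the output of $m_n$ when it receives the answers $y_l=b_l\,G(z_l)$, $l=1,\dots,n$. These $2^n$ functions do not depend on $\sigma$, and the output for every $m^{(\sigma)}$ is among them.

*The choice of $\sigma_j$.* By the triangle inequality, for each $b$ and $i$ there is a sign $s_{b,i}$ (take $+1$ if both qualify) with

$$\int_{A_{j,i}}|f_b(x)-s_{b,i}\,g_{j,i}(x)|\,dx\ge v_j.$$

Call $\sigma_j$ *good* if, for every $b$, we have $\sigma_{j,i}=s_{b,i}$ for at least $n$ indices $i$. Among the $2^{8n}$ patterns, the proportion which are not good is at most

$$\frac{2^n}{2^{8n}}\sum_{l<n}\binom{8n}{l}\le\frac{2^n}{2^{8n}}\sum_{l=0}^{8n}\binom{8n}{l}2^{n-l}=\Big(4\cdot\Big(\frac34\Big)^8\Big)^n\le2^{-n}.\tag{7}$$

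So a good $\sigma_j$ exists. If $\sigma_j$ is good, then whatever the other patterns are, every $f_b$ satisfies

$$\int_{[0,1]^d}|f_b(x)-m^{(\sigma)}(x)|\,dx\ge n_jv_j=c_4\,C\,2^{-j(p+d)}\,n_j^{-p/d},\qquad c_4=9^{-(p+d)}\int g.$$

Choosing a good $\sigma_j$ for each $j$ proves (6).

For a randomized estimate, (7) holds for each $\omega$. Taking expectations shows that some fixed pattern $\sigma_j$ is good with probability at least $1-2^{-n_j}$. Choose such a pattern for each $j$. $\square$

**Proof of Theorem 3.** Apply Lemma 1 with all $n_j=n$ and take $j=1$ in (6). $\square$

### 3.4 Proof of Theorem 4

Choose $n_1<n_2<\cdots$ with $a_{n_j}\le2^{-j(p+d)}/j$, and take $m$ from Lemma 1. By (6), the quotient in Theorem 4 is at least $c_4\,C\,j$ at $n=n_j$. For randomized estimates this holds almost surely for all large $j$, by the Borel–Cantelli lemma and $\sum_j2^{-n_j}\le1$. $\square$
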